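# Smoothness and Memory Determine the Depth of State-space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacks of linear recurrences with layer-wise nonlinearity are universal approximators, but universality does not say what it costs to give up nonlinear recurrence. We determine this cost for stable targets. Let the target be a nonexpansive recurrence with $s\ge2$ bounded derivatives and memory function $\rho$. Up to logarithmic factors, the worst-case number of layers needed for accuracy $\epsilon$, uniformly in time, is
$$\max\{(t\,\rho(t)^{s-1})^{1/s}:\ \rho(t)\gtrsim\epsilon\}.$$
This depth suffices in every dimension. With a small constant fraction of it, some targets require a state exponential in their dimension. Thus a memory of length $\tau$ costs about $\tau^{1/s}$ layers, and polylogarithmic depth suffices once memory decays like $t^{-1/(s-1)}$. As an application, every $d$-neuron tanh RNN with recurrent spectral norm at most one is approximated by a time-invariant state-space model of size polynomial in $d$ and $\log(1/\epsilon)$.

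## 1 Introduction

State-space models (SSMs) keep the recurrence linear and place all nonlinearity between layers. Each layer can then be evaluated in parallel along the sequence. Wang and Xue [1] proved that such models are universal, and concluded that they match classical recurrent networks in the sense of approximation. They also showed that stable SSMs forget exponentially. They left open the approximation rate and the right choice of depth and hidden dimension.

The rate decides whether linear recurrence is a usable replacement for nonlinear recurrence. A target that remembers $\tau$ steps can be unrolled into $\tau$ layers, but this gives up the parallelism. For linear targets, rates are governed by smoothness and memory [2]. We prove a law of this kind for nonlinear recurrences, with a matching lower bound.

Our contributions are the following.

1. We give a dimension-free bound on the depth, for every integer smoothness $s\ge2$ and every memory function. For three derivatives the construction is an explicit parallel Newton method with $\tilde O(\tau^{1/3})$ linear scans.
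2. We show that stable tanh RNNs have SSM approximations of size $\mathrm{poly}(d,\log(1/\epsilon))$ in the architecture of [1], even when their memory decays only like $t^{-1/2}$.
3. We prove that the depth bound is optimal up to logarithmic factors. The lower bound is unconditional, and it allows dense input-dependent transitions and arbitrary maps between layers.

## 2 Background

This section fixes the models, the targets and the notion of memory. We write $|\cdot|$ for the Euclidean norm and $\|y\|=\sup_t|y_t|$ for sequences. Matrices and derivatives carry operator norms.

### 2.1 State-space models

A layer of the **time-invariant model** of [1] maps a sequence $u$ to $u'$ by
$$z_t=Az_{t-1}+Bu_t+b,\qquad u'_t=\sigma(Cz_t+Du_t+b'),\qquad z_0=0. \tag{1}$$
Layers are stacked and followed by a linear readout. The width is the largest dimension of any $z$ or $u$.

To include selective models, we define a **general SSM** of depth $L$ and state dimension $m$ by
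$$z^\ell_t=A^\ell_tz^\ell_{t-1}+c^\ell_t\in\mathbb R^m,\qquad z_0^\ell=0,\qquad \ell=1,\dots,L. \tag{2}$$
Here $A^\ell_t$ and $c^\ell_t$ are arbitrary functions of $t$, the input $x_t$, and the states of the lower layers at times $t-1$ and $t$. The output $\hat h_t$ is a function of $t$, $x_t$ and the states at time $t$. We call all these functions the pointwise maps.

One exact real number can encode a whole history, so a restriction on precision is needed.

**Definition 2.1.** A general SSM approximates a target $h$ *within $\epsilon$ at precision $\Lambda\ge1$* if two conditions hold. The entries of $A^\ell_t,c^\ell_t$ are at most $\Lambda$ in absolute value. Moreover, $\|\hat h-h\|\le\epsilon$ for every input, even when an arbitrary disturbance of norm at most $1/\Lambda$ is added to every update (2).

### 2.2 Stable recurrent targets

The target is
$$h_t=f(h_{t-1},x_t)\in\mathbb R^d,\qquad h_0=0,$$
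with inputs from an arbitrary set. Write $f_t=f(\cdot,x_t)$. For an integer $s\ge2$, we call $f$ a **stable cell of smoothness $s$** if every $f(\cdot,x)$ is $C^s$ on $\mathbb R^d$, satisfies
$$\|Df\|\le1,\qquad \|D^jf\|\le2\quad(2\le j\le s),$$
and maps a fixed compact convex set $\mathcal K\ni0$ into itself. Any finite bounds on the higher derivatives reduce to this form by rescaling the state. Strict contraction is not assumed.

### 2.3 Memory function

Let $\rho$ be nonincreasing and tend to zero. The cell has **memory at most $\rho$** if
$$\operatorname{diam}\,(f_t\circ\dots\circ f_1)(\mathcal K)\le\rho(t)$$
for all $t\ge0$ and all inputs. This is a worst-case counterpart of the step-response memory function in [1]. Define
$$\Gamma_s(\epsilon)=\max\Big\{\big((t+1)\,\rho(t)^{s-1}\big)^{1/s}:\ t\ge0,\ \rho(t)>\epsilon\Big\},$$
with $\max\emptyset=0$. Throughout, $0<\epsilon\le1$ and
$$\tau=\min\{t\ge1:\rho(t)\le\epsilon/8\},\qquad Q=16\,\tau\,(1+\rho(0))/\epsilon .$$
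So $\tau$ is the depth used by unrolling.

## 3 Main results

We first reduce the target to a short chain of damped problems. We then show that a few layers solve each damped problem. These two steps give the approximation rate. Finally we prove that the rate is optimal.

### 3.1 A short chain of damped problems reaches the target

All trajectories start at $y_0=0$. The **defect** of $y$ is the sequence $F(y)_t=y_t-f_t(y_{t-1})$. For $\alpha>0$ and a sequence $a$, let $p=R_\alpha(a)$ solve the **damped problem**
$$p_t=\frac{f_t(p_{t-1})+\alpha a_t}{1+\alpha}. \tag{3}$$
The **residual** of $y$ in (3) is $F(y)+\alpha(y-a)$. We call $y$ a **$\kappa$-warm start** if its residual has norm at most $\kappa\,\alpha^{s/(s-1)}$.

**Proposition 3.1.** *For every $\kappa\in(0,1]$ there are $\mathcal K$-valued sequences $y^0=0,y^1,\dots,y^N$ with*
$$N\le C_\kappa\,(1+\Gamma_s(\epsilon/8))\log Q,\qquad\|y^N-h\|\le\epsilon/2,$$
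*such that $y^{k+1}=R_{\alpha_k}(a^k)$ and $y^k$ is a $\kappa$-warm start for this problem. Each $a^k$ is a convex combination of $y^k$ and one stored iterate $y^j$, $j\le k$. The parameters do not depend on the input, and $1/(16\tau)\le\alpha_k\le C_\kappa Q$.*

The proof is in Appendix A.1. It applies anchored proximal steps in the supremum norm over time.

### 3.2 SSM solves a damped problem

In the next two propositions, $1/(16\tau)\le\alpha\le Q^{O(1)}$. The sequence $a$ and a warm start $y$ are bounded by $Q^{O(1)}$ and can be read from lower layers. To *solve* (3) means to compute $R_\alpha(a)$ within a prescribed tolerance $Q^{-O(1)}$.

One Newton step for (3) is one layer of state dimension $d$:
$$y^+_t=\frac{f_t(y_{t-1})+Df_t(y_{t-1})(y^+_{t-1}-y_{t-1})+\alpha a_t}{1+\alpha}. \tag{4}$$

**Proposition 3.2.** *Let $s\in\{2,3\}$. There is an absolute $\kappa>0$ such that $O(\log\log Q)$ layers (4) solve (3) from any $\kappa$-warm start, at precision $Q^{O(1)}$.*

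The proof is in Appendix A.2. The standard estimate gives Newton's method a basin of radius about $\alpha$. With three derivatives, the curvature of a nonexpansive map is controlled by how much it contracts. This enlarges the radius to $\sqrt\alpha$ in a suitable norm.

**Proposition 3.3.** *For every $s\ge2$, problem (3) can be solved from a $\kappa$-warm start, at precision $(dQ)^{O(1)}$, in either of two ways.*

*(a) Use $O(\log\log Q)$ layers of state dimension $O(d^s\tau\log Q)$. Here $\kappa$ and the constants depend on $s$ but not on $d$.*

*(b) Use $O(\log^2Q)$ layers of state dimension $\exp(O(\sqrt{\log Q}))$. Here $\kappa$ and the constants depend on $s$ and $d$.*

The proof is in Appendices A.3 and A.4. We replace $f_t$ by its Taylor polynomial. For (b), we show that long compositions of nonexpansive polynomials have short summaries whose squared errors add.

### 3.3 Approximation rate of SSM

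**Theorem 3.4.** *Let $f$ be a stable cell of smoothness $s$ with memory at most $\rho$. A general SSM approximates it within $\epsilon$, at precision $(dQ)^{O(1)}$, with depth*
$$L\le C_s\,(1+\Gamma_s(\epsilon/8))\,\log Q\,\log\log Q$$
*and state dimension $O(d^s\tau\log Q)$. Moreover:*

1. *If $s\le3$, state dimension $d$ suffices, and every layer is a Newton step (4).*
2. *For every $s$, state dimension $\exp(C_{s,d}\sqrt{\log Q})$ suffices, with depth $C_{s,d}(1+\Gamma_s(\epsilon/8))\log^3Q$ and precision $Q^{C_{s,d}}$.*

The proof is in Appendix A.5. None of these bounds depends on the sequence length.

For the classical RNN, the whole construction fits in the time-invariant architecture, with every neuron counted.

**Theorem 3.5.** *Let $h_t=\tanh(Wh_{t-1}+x_t)$, where $\|W\|\le1$, $x_t\in[-X,X]^d$ and $X\ge1$. Put $\ell=\log(16d/\epsilon)$. There is a time-invariant model (1) with $\sigma=\tanh$,*
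$$\text{depth }O(d^{1/3}\ell^2\log\ell)\quad\text{and}\quad\text{width }O(d^3+\ell),$$
*whose error is at most $\epsilon$ for all inputs and all $t\ge1$. Its weights are bounded by $(2dX/\epsilon)^{O(1)}$, and its recurrent eigenvalues have modulus at most one.*

The proof is in Appendix A.6. These networks have memory $O(\sqrt{d/(t+1)})$, so $\Gamma_3=O(d^{1/3})$ at every accuracy. An input matrix and a bias can be absorbed into $x_t$.

**Remark 3.6.** Eigenvalues of modulus one occur only in a clock that ignores the input. On a finite horizon the clock can be damped slightly, which gives a strictly stable model of the same size.

### 3.4 Optimality of the depth

**Theorem 3.7.** *For every $s\ge2$ there are $c,C>0$ with the following property. Let $\rho\le1$ be any memory function, and let $d\ge C\tau^5$. There is a stable cell of smoothness $s$ on $\mathbb R^d$, with memory at most $\rho$ and finitely many input symbols, for which the following holds. If a general SSM of depth*
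$$1\le L\le c\,\Gamma_s(8\epsilon)$$
*approximates it within $\epsilon$ at precision $\Lambda$, then*
$$m^2\log(2m\Lambda)\ge c\,\tau^{-2}\exp(c\,d/\tau^5).$$

The proof is in Appendix A.7. The cell moves its state through exponentially many nearly orthogonal directions, following a chain of pointers. Smoothness limits the speed of each move, and memory limits the total time.

Theorems 3.4 and 3.7 locate, up to logarithmic factors and a constant factor in the accuracy, the depth at which the necessary state drops from exponential to polynomial in $d$.

## 4 Examples

Table 1 evaluates the law for common memory patterns, for small $\epsilon$ and up to constants.

| Memory $\rho(t)$ | Depth of unrolling | $\Gamma_s(\epsilon)$ |
|---|---|---|
| $e^{-t/\tau_0}$, $\tau_0\ge1$ | $\tau_0\log(1/\epsilon)$ | $\tau_0^{1/s}$ |
| $(1+t)^{-a}$, $a<\frac1{s-1}$ | $\epsilon^{-1/a}$ | $\epsilon^{-(1/a-s+1)/s}$ |
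| $(1+t)^{-a}$, $a\ge\frac1{s-1}$ | $\epsilon^{-1/a}$ | $1$ |
| no decay, horizon $T$, $\operatorname{diam}\mathcal K\le1$ | $T$ | $T^{1/s}$ |

*Table 1: Depth as a function of memory.*

The last row is covered because the upper bound uses $\rho$ only through $\operatorname{diam}\mathcal K\le\rho(0)$ and inequality (6) below. On horizon $T$, these hold with $\rho(t)=\mathbf 1_{t<T}$.

By the third row and part 2 of Theorem 3.4, enough smoothness compensates for any power law. A fixed cell with memory $O(t^{-a})$ and smoothness $s\ge1+1/a$ needs polylogarithmic depth and total state $Lm=\epsilon^{-o(1)}$.

## 5 Related Work

**State-space models.** Universality goes back to the fading-memory theorem of Boyd and Chua [3]. It was developed for SSMs in [1, 4, 5]. Rates for linear targets appear in [2, 6], and inverse theorems on memory in [7]. Heo et al. [8] bound the error of deep SSMs on short intervals.

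Zubić et al. [9] prove depth lower bounds for function composition by reducing an SSM to a communication protocol. We use their reduction, together with a pointer-chasing argument in the style of Nisan and Wigderson [10]. The new part of Theorem 3.7 is a smooth nonexpansive cell that follows the optimal number of pointers. Hiding behind nearly orthogonal directions is an idea from Nemirovski [11].

**Recurrent neural networks.** Miller and Hardt [12] approximate contractive RNNs by truncation. Parallel Newton evaluation is due to [13, 14], and a damped version to [15], which proves convergence within $T$ iterations on horizon $T$. Gonzalez et al. [16] relate convergence to Lyapunov exponents and read the iterations as a stack of linear layers. Their global rate has a prefactor that can be exponential in $T$. Without stability, nonlinear RNNs can recognize P-complete languages [17].

**Monotone equations.** Anchoring is due to Halpern [18]. Chen et al. [19] combine it with inexact higher-order resolvents to obtain complexity $\tilde O(\epsilon^{-1/s})$ for Euclidean monotone problems, since improved in [20]. Proposition 3.1 uses the same principle. Euclidean distances between trajectories grow with the horizon, so we work in the supremum norm and use only causal steps. That second-order methods can exploit a third derivative is known for convex minimization [21] and for monotone equations [22]. Appendix A.4 uses a convex relaxation in the spirit of Fitzpatrick [23], and barycentric spanners [24].

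## 6 Discussion

Table 2 compares the constructions for a memory of length $\tau$ and unit amplitude.

| Construction | Depth | State per layer |
|---|---|---|
| Unrolling [12] | $\tau$ | $d$ |
| Theorem 3.4, $s=3$ | $\tilde O(\tau^{1/3})$ | $d$ |
| Theorem 3.4, any $s$ | $\tilde O(\tau^{1/s})$ | $\tilde O(d^s\tau)$ |
| Theorem 3.4, any $s$, fixed $d$ and $\epsilon$ | $\tilde O(\tau^{1/s})$ | $\tau^{o(1)}$ |
| Any SSM, worst case (Theorem 3.7) | $\le c\tau^{1/s}$ | exponentially many bits in $d$ |

*Table 2: Replacing a stable nonlinear recurrence by linear layers.*

Wang and Xue suggested that depth is a more efficient way to scale an SSM than width. Theorem 3.7 confirms this in a strong form. Theorem 3.5 and Remark 3.6 also qualify their result on exponential forgetting. Each stable model forgets exponentially, yet models of polylogarithmic size follow nonlinear targets with power-law memory.

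## 7 Conclusion

For stable targets, the depth needed to replace nonlinear recurrence is governed by one quantity, $\Gamma_s$, which combines smoothness and memory. For stable tanh RNNs, the replacement costs only a polynomial in the dimension and in $\log(1/\epsilon)$. It remains open whether a nonsmooth stable cell of fixed dimension always has an SSM approximation with total state $\tau^{o(1)}$.

## References

[1] S. Wang, B. Xue. State-space models with layer-wise nonlinearity are universal approximators with exponential decaying memory. NeurIPS 2023.

[2] Z. Li, J. Han, W. E, Q. Li. Approximation and optimization theory for linear continuous-time recurrent neural networks. JMLR, 2022.

[3] S. Boyd, L. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. IEEE Trans. Circuits Syst., 1985.

[4] A. Orvieto et al. Universality of linear recurrences followed by non-linear projections. arXiv:2307.11888.

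[5] N. Muca Cirone et al. Theoretical foundations of deep selective state-space models. arXiv:2402.19047.

[6] Y. Song. The cost of long memory. arXiv:2610.08816.

[7] S. Wang, Q. Li. StableSSM. arXiv:2311.14495.

[8] G. Heo et al. Why depth matters in parallelizable sequence models. arXiv:2603.05573.

[9] N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.

[10] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.

[11] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

[12] J. Miller, M. Hardt. Stable recurrent models. ICLR 2019.

[13] Y. H. Lim et al. Parallelizing non-linear sequential models over the sequence length. ICLR 2024.

[14] F. Danieli et al. DeepPCR: parallelizing sequential operations in neural networks. NeurIPS 2023.

[15] X. Gonzalez et al. Towards scalable and stable parallelization of nonlinear RNNs. NeurIPS 2024.

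[16] X. Gonzalez et al. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817.

[17] W. Merrill et al. Why are linear RNNs more parallelizable? arXiv:2603.03612.

[18] B. Halpern. Fixed points of nonexpanding maps. Bull. AMS, 1967.

[19] L. Chen et al. Halpern iteration accelerates solving high-order monotone variational inequalities. arXiv:2608.08463.

[20] X. Zhang et al. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557.

[21] Y. Nesterov. Superfast second-order methods for unconstrained convex optimization. J. Optim. Theory Appl., 2021.

[22] Accelerated second-order methods for monotone equations under higher-order smoothness. arXiv:2612.10213.

[23] S. Fitzpatrick. Representing monotone operators by convex functions. Proc. Centre Math. Anal. ANU, 1988.

[24] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. STOC 2004.

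[25] G. Blelloch. Prefix sums and their applications. CMU technical report, 1990.

## A Proofs

Constants $C$ may change from line to line. We use the following fact twice. It follows by induction.

**(QC)** If $0\le v_{j+1}\le v_j^2+\nu$, with $0\le v_0\le1/4$ and $\nu\le1/8$, then $2v_j\le\max(2^{-2^j},4\nu)$.

### A.1 Proof for Proposition 3.1

Let $w=F(y)-F(y')+\alpha(y-y')$. Then $(1+\alpha)|y_t-y'_t|\le|y_{t-1}-y'_{t-1}|+|w_t|$, so by induction
$$\alpha\|y-y'\|\le\|F(y)-F(y')+\alpha(y-y')\|. \tag{5}$$
In particular $R_\alpha$ is nonexpansive. By convexity it preserves $\mathcal K$-valued sequences.

Suppose $y$ is $\mathcal K$-valued and $\|F(y)\|\le\eta$. Comparing $y_t$ with the exact trajectory started from $y_{\max(t-j,0)}$ gives
$$\|y-h\|\le\rho(j)+j\eta\qquad\text{for all }j\ge1. \tag{6}$$
Let $n=n(\eta)$ be the least $j\ge1$ with $\rho(j)\le j\eta$. Then $\|y-h\|\le2n\eta$.

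**Halving the defect.** Let $b$ be $\mathcal K$-valued with $\|F(b)\|\le\eta$. Set
$$\mu=\frac1{16n},\qquad\gamma=(\eta/\kappa)^{(s-1)/s},\qquad\alpha=\gamma+\mu,\qquad G(y)=F(y)+\mu(y-b).$$
Starting from $y=b$, iterate $y^+=R_\alpha((\gamma y+\mu b)/\alpha)$. The residual of $y$ in this problem is $G(y)$, and $G(y^+)=\gamma(y-y^+)$. By (5),
$$\|G(y^+)\|\le(\gamma/\alpha)\|G(y)\|.$$
Since $\|G(b)\|\le\eta\le\kappa\alpha^{s/(s-1)}$, every start is $\kappa$-warm.

After $\lceil3\alpha/\mu\rceil$ steps we have $\|G(y)\|\le\eta/8$. Also $\|G(h)\|=\mu\|h-b\|\le\eta/8$. So (5) gives $\mu\|y-h\|\le\eta/4$, and
$$\|F(y)\|\le\|G(y)\|+\mu\|y-h\|+\mu\|h-b\|\le\eta/2 .$$

**Counting steps.** Begin with $b=0$ and $\eta=\rho(0)$. Halve $\eta$ repeatedly until $2n\eta\le\epsilon/2$. If $\eta\le\epsilon/(8\tau)$, then $n\le\lceil\epsilon/(8\eta)\rceil$ and the stopping rule holds. Hence there are $O(\log Q)$ stages. Each has $\eta>\epsilon/(8\tau)$, and so $n\le\tau$. This gives the bounds on $\alpha$.

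In each stage $\rho(n-1)\ge n\eta/2>\epsilon/8$. The first inequality follows from minimality of $n$ if $n\ge2$, and from $\eta\le\rho(0)$ if $n=1$. Therefore
$$\gamma n\le C_\kappa\,n\,(\rho(n-1)/n)^{(s-1)/s}\le C_\kappa\Gamma_s(\epsilon/8).$$
The stage has $O(1+\gamma n)$ steps, which proves the claim. ∎

### A.2 Proof for Proposition 3.2

**Lemma A.1.** *Let $\|Df\|\le1$ and $\|D^2f\|,\|D^3f\|\le2$ on $\mathbb R^d$. Define the seminorm $g_z(v)=(|v|^2-|Df(z)v|^2)^{1/2}$, and let $r=f(z+e)-f(z)-Df(z)e$. Then $|r|\le|e|^2$ and*
$$|g_z(v)-g_{z'}(v)|\le3|z-z'||v|, \tag{7}$$
$$|\langle Df(z)v,r\rangle|\le4\big(|e|^2g_z(v)+|v||e|\,g_z(e)+|v||e|^3\big). \tag{8}$$

*Proof.* Let $S=I-Df^\top Df$. The function $q(\theta)=S(z+\theta u)[v,v]$ is nonnegative on $\mathbb R$, and $|q''|\le12|u|^2|v|^2$. Taylor's formula for a nonnegative function gives Glaeser's inequality $q'^2\le2q\sup|q''|$. Hence
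$$|\partial_uS[v,v]|\le5|u||v|\,g_z(v).$$
Integrating gives (7). Polarizing for unit vectors and rescaling gives
$$|\partial_uS[v,e]|\le5|u|\big(|v|g_z(e)+|e|g_z(v)\big).$$
Direct differentiation shows that
$$\langle Df\,v,D^2f[e,e]\rangle=\tfrac12\partial_vS[e,e]-\partial_eS[e,v].$$
Since $|r-\frac12D^2f[e,e]|\le|e|^3/3$, inequality (8) follows. ∎

Let $p=R_\alpha(a)$, $e=p-y$ and $e^+=p-y^+$. Let $\eta$ bound the residual of the warm start, so that initially $\|e\|\le\eta/\alpha$ by (5). Subtracting (4) from (3) gives
$$(1+\alpha)e^+_t=Df_t(y_{t-1})e^+_{t-1}+r_t, \tag{9}$$
where $r_t$ is the Taylor remainder at $y_{t-1}$ with increment $e_{t-1}$. Disturbances change $y^+$ by at most $(1+1/\alpha)/\Lambda$.

**The case $s=2$.** By (9), $\|e^+\|\le\|e\|^2/\alpha$. Initially $\|e\|/\alpha\le\kappa$. Apply (QC) to $\|e\|/\alpha$.

**The case $s=3$.** Let $\theta=1/(1+\alpha)$. Let $\hat g_t$ be the seminorm of Lemma A.1 for $f_t$ at $p_{t-1}$. Define a norm by
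$$\|e\|_*^2=\sup_t\Big(|e_t|^2+\tfrac14\sum_{i=1}^t\theta^{t-i+2}\,\hat g_i(e_{i-1})^2\Big).$$
Since $\sum_{j\ge2}\theta^j=\theta/\alpha$, we have $\|e\|\le\|e\|_*\le(1+1/\alpha)^{1/2}\|e\|$.

*Initial error.* Apply (8) at $p_{t-1}$, with increment and test vector both equal to $-e_{t-1}$. Young's inequality gives
$$|f_t(p_{t-1})-f_t(y_{t-1})|^2\le|e_{t-1}|^2-\tfrac12\hat g_t(e_{t-1})^2+C|e_{t-1}|^4.$$
The vector $(1+\alpha)e_t$ is within $\eta$ of the difference on the left. Hence
$$(1+\alpha)^2|e_t|^2+\tfrac12\hat g_t(e_{t-1})^2\le|e_{t-1}|^2+C\eta^4/\alpha^4+2\eta^2/\alpha+\eta^2 .$$
Multiply by $\theta^2$ and unroll in $t$. This yields $\|e\|_*^2\le(\eta/\alpha)^2(2+C\eta^2/\alpha^3)$. For small $\kappa$ we get $\|e\|_*\le2\kappa\sqrt\alpha$.

*One step.* Suppose $E=\|e\|_*\le\sqrt\alpha/3$. Put $v=e^+_{t-1}$, and let $g$ be the seminorm at $y_{t-1}$. By (8), (9) and Young's inequality,
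$$(1+\alpha)^2|e_t^+|^2\le(1+\tfrac\alpha2)|v|^2-\tfrac12g(v)^2+CE^4+\frac{CE^2}\alpha\big(g(e_{t-1})+E^2\big)^2 .$$
By (7), $g(e_{t-1})\le\hat g_t(e_{t-1})+3E^2$ and $g(v)^2\ge\frac12\hat g_t(v)^2-\alpha|v|^2$. Therefore
$$(1+\alpha)^2|e^+_t|^2+\tfrac14\hat g_t(v)^2\le(1+\alpha)|v|^2+CE^4+\frac{CE^2}{\alpha}\hat g_t(e_{t-1})^2 .$$
Multiplying by $\theta^2$ and unrolling gives $\|e^+\|_*\le C_1E^2/\sqrt\alpha$, with an absolute $C_1\ge1$.

Apply (QC) to $C_1\|e\|_*/\sqrt\alpha$, taking $\kappa\le1/(8C_1)$. A precision $\Lambda=Q^{O(1)}$ makes $\nu$ as small as required. ∎

### A.3 Proof for Proposition 3.3

Let $\eta\le\kappa\alpha^{s/(s-1)}$ bound the residual of $y$. We may assume $\eta\ge Q^{-O(1)}$. Let $P_t(u)$ be the Taylor polynomial of degree $s-1$ of $f_t(y_{t-1}+u)$, and put
$$g_t(u)=\frac{P_t(u)+\alpha a_t}{1+\alpha}-y_t .$$
On the ball of radius $R=(\alpha/8)^{1/(s-1)}$ we have $\|DP_t\|\le1+\alpha/4$.

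Round the coefficients of $g_t$ to a sufficiently fine grid, of spacing $(dQ)^{-O(1)}$. Then $|g_t(0)|\le2\eta/(1+\alpha)$, and $g_t$ has Lipschitz constant at most $(1+\alpha/2)/(1+\alpha)$ on that ball. So $g_t$ preserves every centered ball with radius between $4\eta/\alpha$ and $R$. The ratio of these two radii is $O(\kappa)$.

Let $u_t=g_t(u_{t-1})$ with $u_0=0$. Up to rounding, the residual of $y+u$ is a Taylor remainder, of norm at most $(4\eta/\alpha)^s$. Thus replacing $y$ by an approximation of $y+u$ changes $v=\eta/\alpha^{s/(s-1)}$ to at most $(4v)^s+\nu$. Here $\nu$ accounts for the rounding and for the error in $u$. By (QC), applied to $16v$, and by (5), $O(\log\log Q)$ repetitions solve (3).

It remains to compute $u$ within $Q^{-O(1)}$. By contraction, it suffices to start from $0$ at least $T_0$ steps earlier, where $T_0=O((1+1/\alpha)\log Q)=O(\tau\log Q)$.

For (a), one shift-register layer stores the last $T_0$ polynomials. Their coefficients lie on a grid, so they are recovered exactly despite the disturbances. A pointwise map composes them.

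For (b), cut time into intervals of length $2T_0$, in two ways staggered by $T_0$. Rescale by $R$ and apply the next lemma on each interval. Its hypotheses hold when $\kappa$ is small. ∎

### A.4 Polynomial recurrences with a small state

Let $\mathbb B$ be the unit ball. In this subsection constants depend on $d$ and $k$.

**Lemma A.2.** *For all $d,k$ there is $r_0>0$ with the following property. Let $g_1,\dots,g_T$ be polynomial maps of degree at most $k$, given one per step with $O(\log Q)$-bit coefficients, where $T\le Q^{O(1)}$. Suppose that each is 1-Lipschitz on $\mathbb B$ and preserves $r\mathbb B$ for $r_0\le r\le1$. Suppose also that $\sum_t|g_t(0)|\le M$, where $1\le M=O(\log Q)$.*

*Then the trajectory $u_t=g_t(u_{t-1})$, $u_0=0$, can be computed within $\xi=Q^{-O(1)}$ by $O(\log^{3/2}Q)$ layers, each storing $\exp(O(\sqrt{\log Q}))$ bits.*

*Proof.* For a time interval $I$, let $g_I$ be the composition of its maps. Define the **loss**
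$$\beta_I(x,y)=|x-y|^2-|g_I(x)-g_I(y)|^2\ge0 .$$
It is the sum of the one-step losses $\beta_t$ along the two trajectories.

**Step 1: one-step inequalities.** Put $\Delta=|x-y|-|g_I(x)-g_I(y)|$. The loss lies between $\Delta|x-y|$ and $2\Delta|x-y|$, and $\Delta$ cannot increase on passing to a subsegment. Hence
$$\beta_I(x',y')\le2\,\frac{|x'-y'|}{|x-y|}\,\beta_I(x,y)\qquad\text{if }[x',y']\subset[x,y]. \tag{10}$$

Now consider a single map $g$, whose loss $\beta$ is a polynomial of bounded degree. By (10) and polynomial extrapolation, any two points $x+\theta(y-x)$ with $|\theta|\le\Theta$ have loss at most $C_\Theta\beta(x,y)$.

We claim that on $\frac13\mathbb B$,
$$\beta(x,y)\le C\big(\beta(x,w)+\beta(w,y)\big). \tag{11}$$
Translate so that $w=0$ and $g(w)=0$, and let $b=\beta(x,0)+\beta(0,y)$. Then
$$\beta(\theta x,\phi y)=\beta(\theta x,0)+\beta(0,\phi y)-2\theta\phi\langle x,y\rangle+2\langle g(\theta x),g(\phi y)\rangle .$$
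For a random point $Z$ with an independent copy $Z'$, nonexpansiveness gives Zarantonello's inequality
$$|\mathbb Eg(Z)-g(\mathbb EZ)|^2\le\operatorname{Var}Z-\operatorname{Var}g(Z)=\tfrac12\mathbb E\beta(Z,Z').$$
Take $\theta,\phi$ independent and uniform on $[-1,1]$. Then $|\mathbb Eg(\theta x)|^2$ and $|\mathbb Eg(\phi y)|^2$ are at most $Cb$, so $\mathbb E\beta(\theta x,\phi y)\le Cb$. A nonnegative polynomial of bounded degree on a square is at most a constant times its mean. This proves (11).

Next, consider the polynomial $\theta\mapsto\beta(x,y+\theta(y'-y))$. By (11), it is at most $C\beta(x,y)+C_\Theta\beta(y,y')$ on $[-\Theta,\Theta]$, provided the points stay in $\frac13\mathbb B$. Markov's inequality for polynomials bounds its derivative by $C/\Theta$ times this quantity. Choose $\Theta$ to be a large constant. Then on some ball $r_*\mathbb B\subset\frac13\mathbb B$,
$$|\beta(x,y')-\beta(x,y)|\le\frac{\beta(x,y)}{2(1+6d)}+C\beta(y,y'). \tag{12}$$
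Set $r_0=r_*/(3+18d)$. All points below lie in $r_*\mathbb B$. By summation, (11) holds for every $\beta_I$, with the same constant.

**Step 2: affine combinations.** Let $w_0,\dots,w_d\in3r_0\mathbb B$, and let $x=w_0+\sum_{i\ge1}c_i(w_i-w_0)$ with $|c_i|\le3$. We claim that
$$\beta_I(x,w_0)\le C\max_i\beta_I(w_i,w_0). \tag{13}$$
Put $c_0=1-\sum_{i\ge1}c_i$, so that $\sum_{i\ge0}|c_i|\le1+6d$. Move $x$ and all $w_i$ along their trajectories. In one step, $|x-\sum c_iw_i|^2$ changes by
$$-\sum_ic_i\beta_t(x,w_i)+\tfrac12\sum_{i,j}c_ic_j\beta_t(w_i,w_j).$$
By (11) and (12), this is at most $-\frac12\beta_t(x,w_0)+C\sum_i\beta_t(w_i,w_0)$. The squared distance starts at zero and stays nonnegative. Summing over $t\in I$ proves (13).

**Step 3: relaxed paths.** A *relaxed path* on $I$ is a sequence of random points $Z_t\in3r_0\mathbb B$, $t\in I$, with $\mathbb Eg_t(Z_t)=\mathbb EZ_{t+1}$. Its *signature* is $(a,b,q)$. Here the input $a$ is the mean of the first point, the output $b$ is the mean image of the last point, and
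$$q=\sum_t\mathbb E\big(|Z_t|^2-|g_t(Z_t)|^2\big).$$
Its *cost* is $\delta(Z)=q-|a|^2+|b|^2$.

Exact trajectories have cost zero. Costs add under concatenation. A mixture of relaxed paths is a relaxed path whose signature is the corresponding convex combination.

For independent paths put $[Z,Z']=\sum_t\mathbb E\beta_t(Z_t,Z_t')\ge0$. Expanding the squares and telescoping gives
$$[Z,Z']+|b-b'|^2=\delta(Z)+\delta(Z')+|a-a'|^2. \tag{14}$$
So $[Z,Z']$ can be computed from the signatures. By (14), the cost of $Z$ bounds both its bracket with the exact trajectory from $a$ and its squared output error. The bracket inherits (11). In particular, $\delta(Z)=\frac12[Z,Z]\le C[Z,Z']$ for every $Z'$.

**Step 4: blocks and reference points.** Let $H=\lceil\sqrt{\log Q}\rceil$, and let $K\ge2$ be the least integer with $K^H>T$. Pad with identity maps to length $K^H$. Form the $K$-ary tree of time blocks, with single steps at level $0$. Put
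$$\zeta=\frac{\xi^2}{4K^H},\qquad N=\lceil MC_2^H\rceil,$$
where $C_2$ is a large constant.

Suppose every block $J$ has a reference point $y_J\in2r_0\mathbb B$, meant to estimate the true state $u_J$ entering $J$. For a trajectory entering $I$ at $x$, let $x_J$ be its state on entering $J\subseteq I$. Define
$$\Psi_I(x)=\sum_{J\subseteq I,\ \mathrm{level}(J)\ge1}\big(\beta_J(x_J,y_J)+\zeta\big).$$
Let $\Psi^*$ be the value at the root for $x=0$. The blocks of each level partition $I$, so (11) gives
$$\Psi_I(x')\le C\big(\Psi_I(x)+H\beta_I(x,x')\big). \tag{15}$$

Initially take all $y_J=0$. Since $\beta_J(u_J,0)\le|u_J|^2-|g_J(u_J)|^2+2\sum_{t\in J}|g_t(0)|$, we have $\Psi^*\le3HM$. This bound will be preserved. By (15), it implies $\Psi_I(x)\le CHM$ for all $I$ and $x$.

**Step 5: tables.** A *table* for a block is a finite list of signatures. It answers a point $x$ with the cheapest mixture whose input is $x$. At level $0$ the table is the polynomial itself, and answers are exact.

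Let $\varrho_j=(3-j/H)r_0$. We construct tables so that a level-$j$ block $I$ answers every $x\in\varrho_j\mathbb B$ with cost at most $\vartheta_j\Psi_I(x)$, where $\vartheta_j\le C^j/N$. Assume this at level $j$, and let $I$ have level $j+1$.

*Chaining the children.* Take $|x|\le\varrho_j-r_0/(2H)$. Pass $x$ through the tables of the children in order. Let $v_J$ be the point entering child $J$, and let $\Delta$ be the cost so far. By (14) and (11),
$$\sum_J\beta_J(v_J,x_J)\le C\Delta, \tag{16}$$
where the sum is over the children used so far. The induction hypothesis and (15) then give $\Delta\le C\vartheta_j(\Psi_I(x)+H\Delta)$. Since $\vartheta_jH$ is small,
$$\Delta\le C\vartheta_j\Psi_I(x). \tag{17}$$
The next point is within $\sqrt\Delta\le r_0/(2H)$ of the exact trajectory, so the next table can answer it. We obtain a relaxed path $Z(x)$ on all of $I$, satisfying (16) and (17).

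*Compressing.* The quantity $\omega(x)=[Z(x),Z(y_I)]+\zeta$ is computable from the children's tables. Step 3, (15) and (17) give
$$\beta_I(x,y_I)\le C\omega(x),\qquad\omega(x)\le C\Psi_I(x).$$
For each of the $O(\log Q)$ powers of two $\lambda$ between $\zeta$ and $CHM$, let $X_\lambda=\{x\in\varrho_{j+1}\mathbb B:\omega(x)\le\lambda\}$.

Choose $w_i\in X_\lambda$ such that the vectors $w_i-y_I$ form a basis of the span of $X_\lambda-y_I$, with at least half the largest possible volume. By Cramer's rule, each $x\in X_\lambda$ equals $y_I+\sum c_i(w_i-y_I)$ with $|c_i|\le2$. Put a grid of spacing $1/N$ on these coefficients. The table of $I$ lists the signatures of $Z(w)$ for all $\lambda$ and all grid points with $|w|\le\varrho_j-r_0/(2H)$. It has $O(N^d\log Q)$ entries.

Given $x\in\varrho_{j+1}\mathbb B$, take the least $\lambda\ge\omega(x)$. Then $x$ is a convex combination of the corners $w$ of its grid cell, and these corners are listed. Apply (13) to $x$ and to $x+N(w-x)$, and then use (11) and (10). This gives $\beta_I(x,w)\le C\lambda/N$.

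Compare the corresponding mixture of the paths $Z(w)$ with the exact trajectory from $x$. By Step 3, (15) and (17), its cost is at most
$$C\max_w\big(\delta(Z(w))+\beta_I(w,x)\big)\le C(\vartheta_j+1/N)\Psi_I(x).$$
This completes the induction.

**Step 6: improving the references.** Set $y^+=0$ at the root. Given $y_I^+$, chain it through the children of $I$, and let $y_J^+$ be the point entering child $J$.

Let $S_j$ be the sum of $\beta_I(u_I,y_I^+)$ over level $j$. Let $\Delta_j$ be the total cost of the chains through level-$j$ blocks. Then $S_H=0$. With $\vartheta=C^H/N$, inequalities (15)–(17) give
$$\Delta_j\le C\vartheta(\Psi^*+HS_j),\qquad S_{j-1}\le C(S_j+\Delta_j).$$
Hence $S_j,\Delta_j\le C^H\Psi^*/N$. Descending one level adds at most $\sqrt{\Delta_j}$ to the error $|y_I^+-u_I|$.

For large $C_2$, all these errors are at most $\min(r_0,\sqrt{\Psi^*})$. In particular the new references lie in $2r_0\mathbb B$, as each stage of the descent requires. The new value of $\Psi^*$ is at most $\Psi^*/2+\xi^2/4$. So $O(\log Q)$ sweeps of Steps 5 and 6 give error at most $\xi$.

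**Step 7: implementation.** One sweep uses $H$ layers. Layer $j$ stores the reference point of the current level-$(j+1)$ block and the tables of its completed children. Its transition matrix is $0$ at the first step of that block and the identity otherwise. Each table is computed at the last step of its block, from the layer below. The estimate of $u_t$ is $y_J^+$ for $J=\{t+1\}$, and it uses only blocks completed by time $t$.

Finally, store all numbers in binary with rounding error $\xi'$, and let a table match inputs up to that error. The equations defining a relaxed path and its signature then hold with a small total mismatch. Mixing does not increase the largest mismatch, and concatenation adds mismatches. So the mismatch is $O(K^H\xi')$, and (14) holds up to that amount.

Each estimate above uses (14) at most $Q^{O(1)}$ times. For a suitable $\xi'=Q^{-O(1)}$, the total error is therefore below $\zeta/N$. It is absorbed because $\Psi_I\ge\zeta$. Stored bits survive disturbances of size $Q^{-O(1)}$. Each layer holds $O(KN^d\log^2Q)=\exp(O(\sqrt{\log Q}))$ bits. ∎

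### A.5 Proof for Theorem 3.4

Take $\kappa$ from Proposition 3.2 or 3.3, and apply Proposition 3.1 with $\kappa/2$. Solve the $N$ damped problems in order, each within $\xi$, using the computed iterates in place of the exact ones.

Since $R_\alpha$ is nonexpansive, the $k$th computed iterate is within $k\xi$ of $y^k$. Its residual exceeds the exact one by at most $(2+2\alpha_k)N\xi$. For a suitable $\xi=Q^{-O(1)}$, all starts therefore remain $\kappa$-warm and $N\xi\le\epsilon/2$.

All coefficients that occur are polynomially bounded, and we clip the pointwise maps elsewhere. Multiplying $N$ by the depth of each solver gives the three bounds. ∎

### A.6 Proof for Theorem 3.5

**Memory.** We have $|\tanh''|,|\tanh'''|\le2$, so the cell is stable of smoothness $3$, with $\mathcal K=[-1,1]^d$.

The function $\coth^2v-v^{-2}$ is positive on $(0,\infty)$, with limits $2/3$ and $1$. So it is bounded below by a positive constant. Since $|\tanh a-\tanh b|\le2\tanh(|a-b|/2)$, there is $c>0$ with
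$$|\tanh a-\tanh b|^2\le\frac{(a-b)^2}{1+c(a-b)^2}.$$
The right side is increasing and concave in $(a-b)^2$. By Jensen's inequality, the squared distance $D_t$ between two trajectories satisfies $1/D_{t+1}\ge1/D_t+c/d$. We may therefore take $\rho(t)=C\sqrt{d/(t+1)}$.

Thus $\Gamma_3=O(d^{1/3})$ and $\log Q=O(\ell)$. Theorem 3.4 gives $O(d^{1/3}\ell\log\ell)$ Newton layers that tolerate disturbances $Q^{-O(1)}$. Their transition matrices have norm at most one, so a uniform error $\xi$ in a layer's output amounts to disturbances of size $2\xi$. It suffices to reproduce each Newton layer within $Q^{-O(1)}$ by $O(\ell)$ layers of the form (1).

**Arithmetic.** First and second finite differences of $\tanh$ approximate the identity and the square, and hence products. They use $O(1)$ neurons, with weights polynomial in the range and the inverse accuracy. A delay is obtained from $z_t=\xi z_{t-1}+y_t$, since $(z_t-y_t)/\xi=y_{t-1}+O(\xi\|y\|)$.

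The coefficients of (4) are polynomials of bounded degree in $\tanh(Wy_{t-1}+x_t)$, $y_{t-1}$ and $a_t$. So $O(1)$ layers compute them. Identity neurons carry $x_t$ and the three iterates still needed.

**Clock.** Let $U$ be the rotation by $\pi/2^i$. The recurrence $z_t=Uz_{t-1}+(U-I)e_1$ gives $z_t=U^te_1-e_1$. The sign of $\sin(\pi(t-\frac12)/2^i)$ determines bit $i$ of $t-1$, and this sine has magnitude at least $2^{-i}$. A steep $\tanh$ therefore extracts the bit. We compute bits $0,\dots,J$, where $J=O(\ell)$ is fixed below.

**Holding a value.** Let $\chi_t$ indicate the residue class $0$ or $2^j$ modulo $2^{j+1}$. Choose $\lambda>0$ with $\lambda^{2^{j+1}}=\xi$, and run $z_t=\lambda z_{t-1}+\chi_tv_t$. If $\chi_{t'}=1$ and $1\le t-t'\le2^j$, then
$$\lambda^{-(t-t')}z_t=v_{t'}+O(\xi\|v\|).$$
Both $\chi_t$ and $\lambda^{-(t-t')}$ are products of at most $J+1$ affine functions of the clock bits. We compute all these signals once, in $O(J)$ layers of width $O(J)$, and carry them upward.

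**Scan.** We use the doubling scheme for prefix products [25]. Let $t'$ be the largest multiple of $2^j$ below $t$, and let $P_t^j$ be the composition of the affine updates (4) over $(t',t]$. Then
$$P_t^{j+1}=\begin{cases}P_t^j&\text{if bit $j$ of $t-1$ is }0,\\ P_t^j\circ P_{t'}^j&\text{otherwise.}\end{cases}$$
One level needs $d^2+d$ held values and $O(d^3)$ products, hence $O(1)$ layers.

At level $J$, output $P_t^J(P_{t'}^J(0))$. The inner value is held in two alternating registers, and it is zero when $t'=0$. The omitted history is damped by $(1+\alpha)^{-2^J}$, which is small enough for some $J=O(\ell)$.

The exact matrices have norm at most one, and the offsets are $Q^{O(1)}$. So errors grow by at most $C^JQ^{O(1)}=Q^{O(1)}$ through the scan. Choose first $\xi$, and then the accuracy of the arithmetic and the clock, to be small inverse powers of $Q$. All bounds are uniform in $t$, and the weights are $(XQ)^{O(1)}$. ∎

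### A.7 Proof for Theorem 3.7

Let $t_*$ attain $\Gamma_s(8\epsilon)$. Put
$$T=t_*+1\le\tau,\qquad r=\tfrac12\rho(t_*),\qquad k=\big\lfloor c_2(Tr^{s-1})^{1/s}\big\rfloor,\qquad\delta=c_1r/k .$$
We choose $c_1$ small first, then $c_2$, and then the constant $c$ of the theorem. The hypothesis gives $k\ge L+1\ge2$. Adding unused layers, we assume $L=k-1$.

Let $B=\lfloor T/(2k)\rfloor$ and $\omega=\pi/(2B)$. Then $T$ is large, $c_1/T\le\delta\le1$, and
$$\omega\delta^{1-s}\le C\,c_2^{\,s}\,c_1^{1-s}. \tag{18}$$

**A planar field.** Let $J$ be the quarter turn of the plane. Let $\chi$ be smooth, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Let $\psi$ be smooth and zero on $[0,1]$, with $\psi''$ positive on $(1,4)$ and zero elsewhere. Define
$$V(z)=C_0\nabla\big(\psi(|z|)\big)-\chi(|z|)Jz .$$
The Jacobian of the first term is positive semidefinite, and it is positive definite for $2\le|z|\le3$. Outside that annulus, the Jacobian of the second term is antisymmetric.

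For large $C_0$, the field is therefore monotone: $\langle V(z)-V(z'),z-z'\rangle\ge0$. It vanishes on the unit disc. Its derivatives of each positive order are bounded, and $|V(z)+Jz|\le C$.

**Many planes at once.** Let $R\ge2$ be a large constant, let $\kappa=\delta^2/(4R^2)$, and let $n=\lfloor d/(2T)\rfloor$. Random sign vectors and Hoeffding's inequality give
$$N\ge\exp(c'\kappa^2n)\ge\exp(c\,d/\tau^5)$$
unit vectors in $\mathbb R^n$ whose pairwise inner products are at most $\kappa$ in absolute value. Take $N$ divisible by $4$. Place copies $u_i^0$ and $u_i^1$ of these vectors in the two halves of $\mathbb R^{2n}$.

For $\sigma\in\{0,1\}$ and a permutation $\pi$ of $\{1,\dots,N\}$, put
$$P_iz=\big(\langle u_i^\sigma,z\rangle,\ \langle u_{\pi(i)}^{1-\sigma},z\rangle\big),\qquad\mathcal V(z)=\omega\delta\sum_iP_i^\top V(P_iz/\delta).$$
This field is monotone and vanishes at $0$. So the time-one flow $\varphi_{\sigma,\pi}$ of $\dot z=-\mathcal V(z)$ is nonexpansive and preserves centered balls.

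For any set of at most $1/\kappa$ indices, Gershgorin's bound gives $\sum|P_iv|^2\le2|v|^2$. Hence for $|z|\le R$, fewer than $1/\kappa$ indices have $|P_iz|>\delta$. Only these contribute to the derivatives of $\mathcal V$ at $z$. By Cauchy–Schwarz,
$$\|D^j\mathcal V(z)\|\le C\omega\delta^{1-j}\qquad(1\le j\le s).$$
By (18) and the variational equations, the derivatives of $\varphi_{\sigma,\pi}$ of orders $2,\dots,s$ are as small as we wish on this ball.

Let $\Pi$ be a smooth radial 1-Lipschitz map into the ball of radius $R$, equal to the identity on the ball of radius $R/2$. Obtain it by rescaling a fixed map, so that $\|D^j\Pi\|\le CR^{1-j}$. For large $R$ and small $c_2$, the map $\varphi_{\sigma,\pi}\circ\Pi$ satisfies the bounds of Section 2.2 everywhere.

**Following a pointer.** Consider the curve
$$p(\theta)=r\big(\cos(\omega\theta)\,u_i^\sigma+\sin(\omega\theta)\,u_{\pi(i)}^{1-\sigma}\big).$$
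For $i'\ne i$ we have $|P_{i'}p|\le r\kappa\le\delta$. So only term $i$ acts on this curve, and $|\dot p+\mathcal V(p)|\le C\omega\delta$. By monotonicity, $B$ applications of $\varphi_{\sigma,\pi}$ carry $ru_i^\sigma$ to within $C\delta$ of $ru_{\pi(i)}^{1-\sigma}$.

Start from $ru_1^0$ and run $k$ such blocks, with permutations $\pi_1,\dots,\pi_k$ and alternating $\sigma$. The final state is within $Ck\delta\le r/4$ of $r$ times the vector indexed by $\pi_k\circ\dots\circ\pi_1(1)$. Two different final indices give states at distance at least
$$r\sqrt{2-2\kappa}-r/2>r/2>2\epsilon. \tag{19}$$

**The cell.** The state consists of $T-1$ slots, each a copy of $\mathbb R^{2n}$. Any remaining coordinates are set to zero. There are three kinds of input symbols, with $1\le j\le T-2$.

- A start symbol resets the state to $ru_1^0$ in slot $1$ and zero elsewhere.
- The symbol $(j,\sigma,\pi)$ applies $\varphi_{\sigma,\pi}\circ\Pi$ to slot $j$, writes the result in slot $j+1$, and clears the other slots.
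- The symbol $(j,\mathrm{idle})$ does the same with the identity map.

Let $\mathcal K$ be the ball of radius $r$. Any $T$ symbols compose to a constant map, and $\operatorname{diam}\mathcal K=\rho(T-1)$. So the memory is at most $\rho$.

We use inputs consisting of the start symbol, the $k$ blocks, and one idle symbol. Their length is $kB+2\le T-1$.

**Messages.** Over one block, each layer acts on its incoming state by an affine map. During $T$ steps, the states and the entries of these maps are bounded by $(2m\Lambda)^{O(T)}$. So each map can be rounded to
$$b=O\big(m^2T\log(2m\Lambda)\big)$$
bits while changing its value by at most $1/\Lambda$. Perform this rounding as a disturbance at the last step of the block, going through the layers from the bottom.

Call the rounded map of layer $\ell$ on block $i$ the message $M_i^\ell$. It depends only on $\pi_i$ and on the messages of lower layers on earlier blocks. The final output depends only on the messages.

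**Two inputs with the same messages.** Suppose $N>7Lb$. Call an index *free* for a set of permutations if it has at least $N/2$ different images under that set. A set with $N/4$ non-free indices has density at most $(2/3)^{N/4}<2^{-Lb}$ among all permutations.

We maintain the following properties for $\ell=1,\dots,L+1$.

- The permutations $\pi_1,\dots,\pi_{\ell-1}$ are fixed.
- For $i\ge\ell$, the permutation $\pi_i$ ranges independently over a set $\mathcal F_i$ of density at least $2^{-(\ell-1)b}$.
- All messages of layers below $\ell$ are constant on these inputs.
- The index $\pi_{\ell-1}\circ\dots\circ\pi_1(1)$ is free for $\mathcal F_\ell$.

They hold for $\ell=1$, with no restriction on the permutations. Suppose they hold for some $\ell\le L$. Then $M_i^\ell$ depends only on $\pi_i$. For each $i>\ell$, restrict $\mathcal F_i$ to the most frequent value of this message.

Fewer than $N/4$ indices are non-free for the new $\mathcal F_{\ell+1}$. The current index has at least $N/2$ images under $\mathcal F_\ell$. So we can fix $\pi_\ell\in\mathcal F_\ell$ sending it to a free index. The properties now hold for $\ell+1$.

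At $\ell=L+1=k$, two choices of $\pi_k$ give identical messages and different final indices. The two disturbed runs have the same output, which contradicts (19). Hence $7Lb\ge N$. Since $L\le T\le\tau$, the theorem follows. ∎

## B Limitations

The targets are nonexpansive in a fixed Euclidean norm and have at least two derivatives. ReLU cells and expansive dynamics are not covered.

The lower bound uses a large dimension and a large input alphabet. It shows that the dimension-free depth is optimal, but particular targets or fixed dimensions may need less.

Theorem 3.4 counts recurrent layers and states. For $s\le3$ its pointwise maps need only $f$, $Df$ and linear algebra, and Theorem 3.5 counts every neuron. For $s>3$ we make no claim about the cost of evaluating the pointwise maps.

All results concern approximation. We report no experiments and do not address training.
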